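\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tT}{\widetilde{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Sharp bounds for inference without smoothing]{Sharp error bounds and design-robust tests for panel inference without smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the two-way fixed effects estimator, studentized by the bandwidth-free cluster estimator of Hidalgo and Schafgans. For linear processes with four moments and cross-sectional dependence of any strength, we show that the $t$-ratio is within $C\{(n_{\ast}T)^{-1/2}+T^{-1}\}$ of the normal law in Kolmogorov distance. Here $n_{\ast}\geq1$ is an effective number of units, equal to $n$ under weak cross-sectional dependence. Neither term can be improved. We then allow arbitrary exogenous regressors, such as trends and policy dummies, for which the $t$-ratio can overreject. We give a necessary and sufficient condition for its null-restricted version to be asymptotically normal, and show that this version controls size at the 5\% level even when the condition fails. A random-phase bootstrap is asymptotically exact in both cases. None of the procedures involves a smoothing parameter.
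\end{abstract}
\maketitle

\section{\textbf{INTRODUCTION}}

In a panel of $n$ units observed over $T$ periods, regression errors are usually correlated in both dimensions. The standard errors of Driscoll and Kraay (1998) and the block bootstrap of Gon\c{c}alves (2011) allow for this, at the price of a bandwidth or a block length. Recent methods for two-way dependence, such as those of Hounyo and Lin (2026), also use bandwidths. Building on Robinson (1998), Hidalgo and Schafgans (2021), henceforth HS, showed that no such choice is needed if one clusters by Fourier frequency.\footnote{References to their conditions and results follow the arXiv version of June 2020.} Their Theorem 1 and Corollary 1 give the asymptotic normality of the fixed effects estimator and of its $t$-ratio as $n,T\rightarrow\infty$. They assume that regressors and errors are independent linear processes with a separable structure, and that their product is weakly dependent across units.

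These results leave two questions open. One is how accurate the normal approximation is, and whether anything is gained in accuracy by not smoothing. The other is what happens when the regressors are not stationary.

Our main result answers the first question. We drop separability, weak cross-sectional dependence and the requirement that $n$ diverges. We then prove that the error of the normal approximation to the \emph{feasible} $t$-ratio is at most
\begin{equation}
C\left\{(n_{\ast}T)^{-1/2}+T^{-1}\right\}.\label{rate}
\end{equation}
One may always take $n_{\ast}=1$. In the setting of HS one may take $n_{\ast}=n$ as soon as either the errors or the regressors are weakly dependent across units. The error is then of order $T^{-1}$ whenever $n\geq T$. We also show that both terms in (\ref{rate}) are needed.

The closest bounds that we know of are the following. For time series sums studentized by a lag-window estimator, Jirak (2025) obtains the rate $T^{-1/2}$. Cai, Lu and Zhang (2026) obtain it for the Bartlett estimator with bandwidth $[T^{1/2}]$, under three moments and dependence coefficients summable with weight $1+|h|$ at lag $h$. For panels, Gao, Peng and Yan (2023, Corollary 2.1) reach $\max\{(nT)^{-1/2},T^{-1}\log^{5}T\}$ under geometric decay, eight moments and weak cross-sectional dependence. That bound is for a mean divided by its \emph{true} standard deviation, and their feasible procedure needs a bandwidth. In Gaussian location models, fixed-$b$ tests have errors close to $T^{-1}$ (Jansson, 2004; Sun, Phillips and Jin, 2008), but they use an inconsistent variance estimator and lose local power. The bound (\ref{rate}) holds with a consistent variance estimator, has no logarithm, and needs neither Gaussianity nor a Cram\'{e}r condition.

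For the second question we condition on the regressors, and ask only that the variance is not degenerate and that no single period dominates it. The test of HS can then fail. In a difference-in-differences design its limiting size exceeds $10.9\%$ at the nominal $5\%$ level. We show that the null-restricted statistic is asymptotically normal if and only if no single frequency dominates. Whether or not this is so, it controls size with normal critical values, and randomizing its phases gives an asymptotically exact test.

Several ideas are borrowed. We use Stein's method with one coordinate resampled at a time, as in Chatterjee (2008), together with a monotonicity device of Shao and Zhang (2019). Applying Stein's equation twice to gain an order goes back to Barbour (1986). The size bound rests on an inequality of Bakirov and Sz\'{e}kely (2005), which Ibragimov and M\"{u}ller (2010) applied to a fixed number of groups. Random phases were proposed by Theiler et al. (1992) and used for testing correlation by Ebisuzaki (1997). Our argument for their validity is in the spirit of Canay, Romano and Shaikh (2017), although here the number of clusters diverges and their relative sizes are unrestricted.

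Like HS, we work with linear processes and take regressors and errors to be independent. The Berry--Esseen bounds cited above allow nonlinear processes, so they are not special cases of ours.

Section 2 gives the conditions and main results, and Section 3 the bootstrap. Section 4 deals with heteroskedastic and nonstationary errors. Section 5 contains the lower bounds and an example, and Section 6 concludes. The main results are proved in Appendix A, from lemmas collected in Appendix B.

\section{\textbf{THE REGULARITY CONDITIONS AND MAIN RESULTS}}

The model is
\begin{equation}
y_{pt}=\beta'x_{pt}+\eta_{p}+\alpha_{t}+u_{pt},\qquad p=1,\dots,n,\quad t=1,\dots,T,\label{model}
\end{equation}
with $\beta\in\mathbb{R}^{k}$ and $n,T\geq2$. We stack the units into $n$-vectors $y_{t},u_{t}$ and an $n\times k$ matrix $X_{t}$. Let $M$ be the $n\times n$ matrix that subtracts the cross-sectional mean, and put $\widetilde{\varsigma}_{t}=M(\varsigma_{t}-T^{-1}\sum_{s}\varsigma_{s})$ for any sequence $\varsigma_{t}$. The fixed effects estimator and its residuals are
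\[
\widehat{\beta}=H^{-1}\sum_{t}\tX_{t}'\widetilde{y}_{t},\qquad H=\sum_{t}\tX_{t}'\tX_{t},\qquad\widehat{u}_{t}=\widetilde{y}_{t}-\tX_{t}\widehat{\beta}.
\]
Write $\J_{\varsigma}(j)=T^{-1/2}\sum_{t}\varsigma_{t}e^{-\ii t\lambda_{j}}$, where $\lambda_{j}=2\pi j/T$, and let $\dagger$ denote conjugate transposition. Unless stated otherwise, dates run over $1,\dots,T$, frequencies over $1,\dots,T-1$ and lags over $\mathbb{Z}$. For a contrast $c\neq0$, the cluster variance estimator and the $t$-ratio of HS are
\begin{equation}
\widehat{V}=\sum_{j}\left|c'H^{-1}\J_{\tX}(j)^{\dagger}\J_{\widehat{u}}(j)\right|^{2},\qquad\widehat{t}=\frac{c'(\widehat{\beta}-\beta)}{\widehat{V}^{1/2}}.\label{tratio}
\end{equation}
A ratio with zero denominator is $+\infty$, $-\infty$ or $0$, according to the sign of its numerator. Standardized statistics are set to zero if $H$ is singular.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{p}$ for the $\ell^{p}$ norm and $\|W\|_{p}=(E|W|^{p})^{1/p}$. With $N$ a standard normal variable, let
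\[
\D(W)=\sup_{z}|P(W\leq z)-P(N\leq z)|.
\]
Everything in the following conditions may depend on $(n,T)$, except $k$ and the constant $K$. The letter $C$ denotes constants that depend only on $k$ and $K$.

\begin{description}
\item[Condition C1] $u_{t}=\sum_{h}A_{h}\varepsilon_{t-h}$, where the $A_{h}$ are real $n\times\infty$ matrices with $\sum_{h}(1+|h|)|A_{h}|<\infty$. The entries $\varepsilon_{\ell t}$, $\ell\geq1$, $t\in\mathbb{Z}$, are independent of one another and of the regressors. They have mean zero, variance one and fourth moments at most $K$.

\item[Condition C2] Apart from additive unit and time effects, the $i$th column of $X_{t}$ is $\sum_{l}F_{il}\chi_{t-l}$, where $\sum_{l}(1+|l|)|F_{il}|<\infty$. The entries $\chi_{\ell t}$ are independent, with mean zero, variance one and fourth moments at most $K$.
\end{description}
The additive effects cancel from $\tX_{t}$, so under C2 we set them to zero. Let $\Gamma_{m}=Eu_{t+m}u_{t}'=\sum_{h}A_{h+m}A_{h}'$.

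\begin{description}
\item[Condition C3] There are numbers $\sigma>0$, $n_{\ast}\geq1$ and $d_{h}\geq0$, with $\sum_{h}(1+|h|)d_{h}\leq K$, such that for all $i,h,l$:

\noindent(i) $|MF_{il}|\leq n^{1/2}d_{l}$ and $|A_{h}'MF_{il}|\leq\sigma d_{h}d_{l}$;

\noindent(ii) every row of $A_{h}'MF_{il}$ has norm at most $n_{\ast}^{-1/2}\sigma d_{h}d_{l}$;

\noindent(iii) the eigenvalues of the following matrices are at least $1/K$:
\[
\Sigma=\frac{1}{n}E(X_{0}'MX_{0}),\qquad\Phi=\frac{1}{\sigma^{2}}\sum_{m}E(X_{m}'M\Gamma_{m}MX_{0}).
\]
\end{description}

Some comments are in order. The matrix $\sigma^{2}\Phi$ is the long-run variance of $X_{t}'Mu_{t}$, and the size of $\sigma$ is unrestricted. Weak cross-sectional dependence corresponds to $\sigma^{2}=n$. Common factors in both regressors and errors, with correlated loadings, correspond to $\sigma^{2}=n^{2}$. Part (ii) follows from (i) when $n_{\ast}=1$, so it is no further restriction. It records that a single error innovation accounts for at most about a fraction $1/n_{\ast}$ of the variance in its period. The user needs to know neither $\sigma$ nor $n_{\ast}$.

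Put $V_{0}=\sigma^{2}(n^{2}T)^{-1}c'\Sigma^{-1}\Phi\Sigma^{-1}c$. Our main result is the following.

\begin{theorem}\label{T1}
Under Conditions C1--C3, for all $n$, $T$ and $c\neq0$,
\[
\D\left(\frac{c'(\widehat{\beta}-\beta)}{V_{0}^{1/2}}\right)+\D\left(\widehat{t}\,\right)\leq C\left\{\frac{1}{(n_{\ast}T)^{1/2}}+\frac{1}{T}\right\}.
\]
\end{theorem}

\begin{proposition}\label{P1}
Under the same conditions, $\widehat{V}/V_{0}-1=O_{p}(T^{-1/2})$, uniformly in $n$.
\end{proposition}

Theorem \ref{T1} is much stronger than what Proposition \ref{P1} alone would give. The reason is that $\widehat{V}$ has relative bias of order $T^{-1}$ and is nearly independent of $\widehat{\beta}$. Its fluctuation therefore enters only through its square.

\begin{remark}
The conditions of HS correspond to $A_{h}=\diag(d_{h}(p))A$ with $A=(a_{\ell}(p))$, and likewise for the regressor, which we take to be scalar in this remark. Let $\varphi_{u}=AA'$ and $\varphi_{x}$ be the covariance matrices of the innovations, as in their proofs. To discard cross-sectional means they use relations of the form
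\begin{equation}
\sum_{p,q}|\varphi_{u}(p,q)|\sum_{p,q}|\varphi_{x}(p,q)|=o(n^{3}),\qquad\sum_{p,q}|\varphi_{x}(p,q)|=o(n^{2}).\label{hs}
\end{equation}
Let $d_{h}$ bound the lag coefficients of both processes. Then
\[
|A_{h}'F_{1l}|^{2}\leq d_{h}^{2}d_{l}^{2}\sum_{p,q}|\varphi_{u}(p,q)\varphi_{x}(p,q)|=O(n)d_{h}^{2}d_{l}^{2}
\]
by their Condition C3, while $|A_{h}'(I-M)F_{1l}|^{2}=o(n)d_{h}^{2}d_{l}^{2}$ by (\ref{hs}). Hence, if their limiting variance is positive, our conditions hold for large $n$ with $\sigma^{2}=n$, and $\Sigma$ and $\Phi$ tend to their limits. Their Theorem 1 and Corollary 1 follow.

Moreover, they assume that the columns of $A$ are bounded in $\ell^{2}$. The rows of $A_{h}'MF_{1l}$ therefore have norm $O(d_{h}d_{l})$ if $\varphi_{x}$ has bounded eigenvalues. The same is true if instead $\sup_{\ell}\sum_{p}|a_{\ell}(p)|$ is bounded. In either case we can take $n_{\ast}=n$.
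\end{remark}

\begin{remark}
The matrix $M$ cannot be left out of $\Phi$ in general, and (\ref{hs}) is a separate assumption. Place the units on a $\sqrt{n}\times\sqrt{n}$ grid. In each period let the error be a standard normal shock common to a row, and the regressor one common to a column, all shocks being independent. With weights $n^{-1/4}$ within rows and columns, the three conditions of HS hold in the $n$-dependent form that they allow, and their asymptotic variance is one. Yet $X_{t}'Mu_{s}=0$ for all $t,s$, so $\widehat{\beta}=\beta$.
\end{remark}

\subsection{\textbf{Regressors of arbitrary form}}

We now drop C2 and C3 and condition on the regressors. The parameter of interest is $\beta_{1}$. Let $q_{j}\in\mathbb{C}^{n}$ be the residual from projecting the first column of $\J_{\tX}(j)$ on the other columns, and suppose that some $q_{j}$ is nonzero. Define real vectors $w_{t}$ with $\sum_{t}w_{t}=0$, and shares $\varrho_{j}$, by
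\[
\J_{w}(j)=\frac{q_{j}}{\sum_{l}|q_{l}|^{2}},\qquad\varrho_{j}=\frac{|q_{j}|^{2}}{\sum_{l}|q_{l}|^{2}}.
\]
For these weights, and for any others with $\sum_{t}w_{t}=0$, put
\begin{equation}
\begin{gathered}
Z_{j}=\J_{w}(j)^{\dagger}\J_{u}(j),\qquad S=\sum_{j}Z_{j}=\sum_{t}w_{t}'u_{t},\\
Q=\sum_{j}|Z_{j}|^{2},\qquad V=ES^{2}.
\end{gathered}\label{ZSQ}
\end{equation}
We assume that $V>0$. The estimator $\sum_{t}w_{t}'y_{t}$ equals $\beta_{1}+S$. For $k=1$ it is $\widehat{\beta}$. For $k>1$ it differs from $\widehat{\beta}_{1}$, because the controls are removed frequency by frequency. To test $\beta_{1}=b$ we use
\begin{equation}
\begin{gathered}
Z_{j}(b)=\J_{w}(j)^{\dagger}\J_{y}(j)-b\varrho_{j}=Z_{j}+(\beta_{1}-b)\varrho_{j},\\
t(b)=\sum_{j}Z_{j}(b)\Big/\Big(\sum_{j}|Z_{j}(b)|^{2}\Big)^{1/2}.
\end{gathered}\label{score}
\end{equation}
When $k=1$, this is the statistic of HS with residuals computed under the null.

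The design is summarized by
\begin{align*}
\kappa&=V^{-1/2}\sum_{h}(1+|h|)\Big(\sum_{t}|A_{h}'w_{t}|^{2}\Big)^{1/2},\\
\delta&=V^{-1/2}\sum_{h}(1+|h|)\max_{t}|A_{h}'w_{t}|,\\
\nu_{j}&=V^{-1/2}\sum_{h}(1+|h|)|A_{h}'\J_{w}(j)|,\qquad\omega=\max_{j}\nu_{j}^{2},\\
\tau&=V^{-1}\Big\{\sum_{h}\Big(\sum_{t}|A_{h}'w_{t}|_{4}^{4}\Big)^{1/4}\Big\}^{2}.
\end{align*}
A bound on $\kappa$ rules out a degenerate variance. The numbers $\delta^{2}$ and $\omega$ are the largest leverage of a date and of a frequency. The number $\tau$ is a Lyapunov ratio, and $\tau\leq\kappa\delta$ by the Cauchy--Schwarz inequality.

\begin{description}
\item[Condition C4] Along a sequence of models, $\kappa\leq K$, $\delta\rightarrow0$ and $T$ is odd.
\end{description}

We take $T$ odd only to avoid the real ordinate at frequency $\pi$; otherwise one period can be discarded.

To see that C4 is mild, let $u_{t}=\Lambda f_{t}$ with an arbitrary loading matrix $\Lambda$. Let the components of $f_{t}$ be independent linear processes, with coefficients bounded by $d_{h}$, where $\sum_{h}(1+|h|)d_{h}\leq K$, and with transfer functions of modulus at least one. Then $|A_{h}'w_{t}|\leq d_{h}|\Lambda'w_{t}|$ and $V\geq\sum_{t}|\Lambda'w_{t}|^{2}$. So for \emph{every} design
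\[
\kappa\leq K,\qquad\delta^{2}\leq K^{2}\,\frac{\max_{t}|\Lambda'w_{t}|^{2}}{\sum_{t}|\Lambda'w_{t}|^{2}}.
\]
If $k=1$ and $x_{pt}=b_{p}g_{t}$, the last ratio is $O(T^{-1})$ when $g_{t}$ is a polynomial trend, a seasonal dummy or a step at a fixed fraction of the sample. It is $O_{p}(T^{-1})$ when $g_{t}$ is a random walk.

\begin{theorem}\label{T2}
Assume Condition C1.

\noindent$(\mathbf{a})$ If $\kappa\leq K$, then $\D(t(\beta_{1}))\leq C(\tau+\delta^{2}+\omega)$. If also $k=1$, then $\D(\widehat{t}\,)\leq C(\tau+\delta^{2}+\omega+\max_{j}\varrho_{j})$.

\noindent$(\mathbf{b})$ Under Condition C4, the following three statements are equivalent:
\[
\max_{j}E|Z_{j}|^{2}/V\rightarrow0;\qquad Q/V\overset{P}{\rightarrow}1;\qquad t(\beta_{1})\overset{d}{\rightarrow}N.
\]

\noindent$(\mathbf{c})$ Under Condition C4, whether or not these statements hold,
\[
\limsup P(|t(\beta_{1})|>z)\leq P(|N|>z)
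\]
for every $z$ such that $P(|N|>z)\leq0.083$.
\end{theorem}

The sequence in C4 is arbitrary, and $n$ may be fixed or grow at any rate. Part (c) is thus uniform over designs and error laws with $\kappa\leq K$ and $\delta\leq\delta_{T}$, for any $\delta_{T}\rightarrow0$. It therefore holds unconditionally for random regressors with $\kappa=O_{p}(1)$ and $\delta=o_{p}(1)$.

\section{\textbf{A BOOTSTRAP SCHEME}}

When a few frequencies dominate, the test in Theorem \ref{T2}(c) can be conservative, and inverting it can give an unbounded set. The following scheme removes both defects. Let $T$ be odd and $\tT=(T-1)/2$.

\begin{description}
\item[\emph{STEP 1}] Compute $Z_{j}(b)$ from (\ref{score}), and $S(b)=2\sum_{j\leq\tT}\re Z_{j}(b)$.

\item[\emph{STEP 2}] Draw $\phi_{1},\dots,\phi_{\tT}$ independently and uniformly from $[0,2\pi]$, and form
\[
S^{\ast}(b)=2\sum_{j\leq\tT}\re\{e^{\ii\phi_{j}}Z_{j}(b)\}.
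\]

\item[\emph{STEP 3}] Reject $\beta_{1}=b$ if $\widehat{p}(b)=P^{\ast}(|S^{\ast}(b)|\geq|S(b)|)$ is at most $\alpha$. Here $P^{\ast}$ is probability given the data.
\end{description}

\begin{theorem}\label{T3}
Assume Conditions C1 and C4, and let $0<\alpha<1$.

\noindent$(\mathbf{a})$ $P(\widehat{p}(\beta_{1})\leq\alpha)\rightarrow\alpha$.

\noindent$(\mathbf{b})$ $\sup\{|b-\beta_{1}|:\widehat{p}(b)>\alpha\}=O_{p}(V^{1/2})$.

\noindent$(\mathbf{c})$ Suppose that the statements in Theorem \ref{T2}(b) hold and $\max_{j}\varrho_{j}\rightarrow0$. Then, for each $\mu\in\mathbb{R}$ and with $P(|N|>z)=\alpha$,
\[
P(\widehat{p}(\beta_{1}+\mu V^{1/2})\leq\alpha)\rightarrow P(|N-\mu|>z).
\]
\end{theorem}

The confidence set thus has the right limiting coverage, and shrinks at the rate of the estimator, for every design satisfying C4. When no frequency dominates, the test has the local power of the test that knows $V$.

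\section{\textbf{HETEROSKEDASTIC AND NONSTATIONARY ERRORS}}

With one regressor, $t(\beta)$ is symmetric in the regressor and the error. It is therefore enough for either of them to be a linear process.

\begin{corollary}\label{Cor1}
Let $k=1$, assume Condition C2, and let $\{u_{pt}\}$ be any array independent of $\{\chi_{\ell t}\}$. Compute $V,\kappa,\delta,\omega,\tau$ with $F_{1h}$ in place of $A_{h}$ and $\widetilde{u}_{t}$ in place of $w_{t}$. Then, conditionally on the errors, the first bound of Theorem \ref{T2}(a) holds if $\kappa\leq K$. Under Condition C4, so do Theorems \ref{T2}(c) and \ref{T3}(a).
\end{corollary}

\begin{proof}
Up to a common positive factor, $Z_{j}(\beta)$ is the complex conjugate of $\J_{\widetilde{u}}(j)^{\dagger}\J_{X}(j)$. Neither the factor nor conjugation affects $t(\beta)$ or $\widehat{p}(\beta)$. The results quoted are proved for arbitrary weights that sum to zero over time, so they apply with the roles exchanged.
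\end{proof}

The errors may here have breaks, long memory or unit roots. Their volatility may vary with both $p$ and $t$, and may depend on the fixed effects and on the additive components of the regressor, provided these are independent of $\{\chi_{\ell t}\}$. In contrast to Section 4 of HS, the volatility need not factorize and is not estimated. Volatility that depends on $\{\chi_{\ell t}\}$ is not covered.

\section{\textbf{FINITE SAMPLE BEHAVIOUR}}

We examine the statistic (\ref{tratio}) by direct calculation rather than by simulation. Let $k=1$ and $c=1$.

\begin{proposition}\label{P2}
$(\mathbf{a})$ Let the $u_{pt}$ be independent standard normal. For any fixed regressor with $H>0$ and any $z>0$,
\[
P(|\widehat{t}\,|>z)\geq P\Big(|N|>z\Big(1-\sum_{j}\varrho_{j}^{2}\Big)^{1/2}\Big).
\]

\noindent$(\mathbf{b})$ Let all $x_{pt}$ and $e_{pt}$ be independent copies of a bounded variable with mean zero, variance one and third moment $\mu_{3}$. Let $u_{pt}=(e_{pt}+N_{pt})/\sqrt{2}$, where the $N_{pt}$ are standard normal and independent of one another and of the rest. Then, as $n,T\rightarrow\infty$,
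\[
(nT)^{1/2}\left\{P(\widehat{t}\leq0)-\frac{1}{2}\right\}\rightarrow\frac{\mu_{3}^{2}}{24\sqrt{\pi}}.
\]
\end{proposition}

Since $\sum_{j}\varrho_{j}^{2}\geq1/T$, part (a) shows that $\D(\widehat{t}\,)$ is at least a constant times $T^{-1}$, however large $n$ is. With independent normal regressors in (a), both examples satisfy C1--C3 with $\sigma^{2}=n_{\ast}=n$. So, for $K\geq3$, the worst-case error over that class is of exact order $(nT)^{-1/2}+T^{-1}$.

Part (a) also shows why Theorems \ref{T2}(c) and \ref{T3} are needed. Suppose that some, but not all, units are treated from the middle of the sample onwards. For each odd $j$, both $\varrho_{j}$ and $\varrho_{T-j}$ tend to $4/(\pi j)^{2}$, so that $\liminf\sum_{j}\varrho_{j}^{2}\geq1/3$. The nominal $5\%$ test based on $\widehat{t}$ then has limiting size at least $P(|N|>1.96\sqrt{2/3})>0.109$. Here $\kappa=1$ and $\delta^{2}=O(T^{-1})$, so both of our tests are asymptotically valid.

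\section{\textbf{CONCLUSIONS}}

With stationary regressors, clustering by frequency is valid for any number of units and any strength of cross-sectional dependence. Its error is at most of order $(n_{\ast}T)^{-1/2}+T^{-1}$, and neither term can be dropped. With other regressors the usual $t$-ratio may overreject, but imposing the null restores size control and random phases restore exactness. Feedback from the errors to the regressors, and long memory in both at once, remain outside our results.

\bigskip
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\begin{center}
{\large\textbf{Appendix A: PROOF OF MAIN RESULTS}}
\end{center}

For a lag $m$, let $I_{m}=\{t:1\leq t\leq T,\ 1\leq t+m\leq T\}$, and define the partial transform
\[
\J_{\varsigma}^{(m)}(j)=T^{-1/2}\sum_{t\in I_{m}}\varsigma_{t}e^{-\ii t\lambda_{j}}.
\]
It omits at most $|m|$ of the terms of $\J_{\varsigma}(j)$.

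\subsection*{PROOF OF THEOREM \ref{T1}}

Take $|c|=1$, and put
\[
\Sigma_{T}=\frac{H}{nT},\qquad\Phi_{T}=\frac{1}{\sigma^{2}T}\sum_{t,s}\tX_{t}'\Gamma_{t-s}\tX_{s}.
\]
Let $\mathcal{G}$ be the event that $|\Sigma_{T}-\Sigma|$ and $|\Phi_{T}-\Phi|$ are both at most $1/(2K)$. By Lemma \ref{LX}, $P(\mathcal{G}^{c})\leq C/T$. On $\mathcal{G}$ the eigenvalues of $\Sigma_{T}$ and $\Phi_{T}$ lie in $[1/(2K),C]$. Given the regressors, the variance of $c'\widehat{\beta}$ is
\[
V_{T}=\sigma^{2}(n^{2}T)^{-1}c'\Sigma_{T}^{-1}\Phi_{T}\Sigma_{T}^{-1}c.
\]

Fix regressors in $\mathcal{G}$ and define
\[
c_{\ast}=\frac{\Sigma_{T}^{-1}c}{(c'\Sigma_{T}^{-1}\Phi_{T}\Sigma_{T}^{-1}c)^{1/2}},\qquad w_{t}=\frac{\tX_{t}c_{\ast}}{\sigma T^{1/2}},\qquad L=\frac{\sum_{t}\tX_{t}'u_{t}}{\sigma T^{1/2}}.
\]
Then $|c_{\ast}|\leq C$ and the conditional second moment of $|L|$ is $\tr\Phi_{T}\leq C$. In the notation (\ref{ZSQ}), $S=c_{\ast}'L=c'(\widehat{\beta}-\beta)/V_{T}^{1/2}$ and $V=1$. Because $\widehat{u}_{t}=\widetilde{u}_{t}-\tX_{t}(\widehat{\beta}-\beta)$,
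\[
\widehat{V}/V_{T}=\sum_{j}|Z_{j}-\theta_{j}'L|^{2},\qquad\theta_{j}'=c_{\ast}'\J_{\tX}(j)^{\dagger}\J_{\tX}(j)H^{-1}.
\]
Lemma \ref{LM} therefore bounds the conditional distance of $\widehat{t}$ from $N$ by $C(\tau+\mathcal{R})$, with $\mathcal{R}$ and $r_{j}$ as defined there. We now average over the regressors.

By Minkowski's inequality, (\ref{x1}) and (\ref{x2}),
\begin{equation}
\|\tau^{1/2}\one_{\mathcal{G}}\|_{4}\leq C(n_{\ast}T)^{-1/4},\qquad\big\||\nu|_{6}\one_{\mathcal{G}}\big\|_{4}\leq CT^{-1/3}.\label{a1}
\end{equation}
By (\ref{cov2}) and $S=c_{\ast}'L$, we have on $\mathcal{G}$
\[
r_{j}\leq\frac{C}{\sigma^{2}T}\sum_{m,h}|A_{h+m}'\J_{\tX}(j)|\,|A_{h}'\J_{\tX}^{(m)}(j)|+\frac{C}{nT}|\J_{\tX}(j)|^{2}.
\]
H\"{o}lder's inequality and (\ref{x2}) then give
\begin{equation}
\big\||r|_{3}\one_{\mathcal{G}}\big\|_{2}\leq CT^{-2/3}.\label{a2}
\end{equation}
Now
\[
\sum_{j}\nu_{j}^{4}\leq T^{1/3}|\nu|_{6}^{4},\qquad\sum_{j}r_{j}^{2}\leq T^{1/3}|r|_{3}^{2},\qquad\Big(\sum_{j}\nu_{j}^{2}r_{j}^{2}\Big)^{1/2}\leq|\nu|_{6}|r|_{3}.
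\]
By (\ref{a1}) and (\ref{a2}), each of these has expectation at most $C/T$ on $\mathcal{G}$. For the remaining term of $\mathcal{R}$, (\ref{cov3}) and (\ref{x1}) give
\[
E\big\{|E(Q\mid X)-1|\one_{\mathcal{G}}\big\}\leq\frac{C}{T}\sum_{m,h}|m|d_{h+m}d_{h}\leq\frac{C}{T}.
\]
Hence $E(\mathcal{R}\one_{\mathcal{G}})\leq C/T$ and $E(\tau\one_{\mathcal{G}})\leq C(n_{\ast}T)^{-1/2}$. This proves the bound for $\widehat{t}$.

We turn to the other statistic. Write $S=a'\varepsilon$, where $|a|=1$. By the classical Berry--Esseen theorem and (\ref{lyap}), the conditional distance of $S$ from $N$ is at most $C|a|_{3}^{3}\leq C|a|_{4}^{2}\leq C\tau$. It remains to compare $E\{\Psi_{z}(\Sigma_{T},\Phi_{T})\one_{\mathcal{G}}\}$ with $\Psi_{z}(\Sigma,\Phi)=P(N\leq z)$, where $\Psi_{z}(\Sigma_{T},\Phi_{T})$ is the normal distribution function at $z(V_{0}/V_{T})^{1/2}$.

The first two derivatives of $x\mapsto P(N\leq ze^{x})$ are bounded uniformly in $x$ and $z$. So the first two derivatives of $\Psi_{z}$ are bounded by $C$ on the convex set of symmetric matrices that defines $\mathcal{G}$. Let $U=(\Sigma_{T}-\Sigma,\Phi_{T}-\Phi)$. By Taylor's theorem, the difference is at most
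\[
C\left\{P(\mathcal{G}^{c})+|EU|+\|U\|_{2}P(\mathcal{G}^{c})^{1/2}+E|U|^{2}\right\}.
\]
This is at most $C/T$ by Lemma \ref{LX}.\hfill$\square$

\subsection*{PROOF OF PROPOSITION \ref{P1}}

On $\mathcal{G}\cap\{\mathcal{R}\leq1\}$, Lemma \ref{LM} bounds the conditional second moment of $\widehat{V}/V_{T}-1$ by $C\mathcal{R}$. We have shown that $E(\mathcal{R}\one_{\mathcal{G}})+P(\mathcal{G}^{c})\leq C/T$. Finally, $V_{T}/V_{0}-1=O_{p}(T^{-1/2})$ by Lemma \ref{LX}.\hfill$\square$

\subsection*{PROOF OF THEOREM \ref{T2}}

We rescale the weights so that $V=1$. By Minkowski's inequality and Parseval's identity, $\sum_{j}\nu_{j}^{2}\leq\kappa^{2}\leq K^{2}$.

We begin with part (a), where we may assume that $\delta\leq1$. Apply Lemma \ref{LM} with $L=S$. The choice $\theta_{j}=0$ gives $t(\beta_{1})$, and for $k=1$ the choice $\theta_{j}=\varrho_{j}$ gives $\widehat{t}$, up to the sign of $c$. By (\ref{cov3}), $|EQ-1|\leq2\delta^{2}$. By (\ref{cov2}),
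\begin{align*}
|EZ_{j}S|&\leq\sum_{m,h}|A_{h+m}'\J_{w}(j)|\left\{|A_{h}'\J_{w}(j)|+|m|T^{-1/2}\max_{t}|A_{h}'w_{t}|\right\}\\
&\leq\nu_{j}^{2}+\nu_{j}\delta T^{-1/2}\leq2\nu_{j}^{2}+\delta^{2}/T.
\end{align*}
Thus $\sum_{j}r_{j}\leq C$ and $\max_{j}r_{j}\leq C(\omega+\delta^{2}+\max_{j}\theta_{j})$. It follows that $\mathcal{R}\leq C(\omega+\delta^{2}+\max_{j}\theta_{j})$, as required.

For parts (b) and (c) it suffices to consider subsequences of the kind given by Lemma \ref{LL}. Along one of them, $t(\beta_{1})$ converges in distribution to $W=S_{\infty}/Q_{\infty}^{1/2}$.

For part (b), we show that each statement holds along the subsequence if and only if $\gamma_{i}=0$ for all $i\geq1$. For the first, this follows from $E|Z_{(i)}|^{2}\leq C/i$. For the second, it follows from $EQ_{\infty}=1$ and $\mathrm{Var}(Q_{\infty})=\sum_{i\geq1}\gamma_{i}^{2}$. For the third, condition on the moduli $|\zeta_{i}|$. Then $W$ has the law of $b_{0}N+\sqrt{2}\sum_{i\geq1}b_{i}\cos\phi_{i}$, with independent uniform phases, $b_{i}=|\zeta_{i}|/Q_{\infty}^{1/2}$ and $\sum_{i\geq0}b_{i}^{2}=1$. Hence
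\[
EW^{4}=3-\frac{3}{2}E\sum_{i\geq1}b_{i}^{4}.
\]
This is less than $3$ unless all the $\gamma_{i}$, $i\geq1$, vanish, in which case $W=N$. The representation also shows that $W$ has no atoms.

For part (c) we use the following result of Bakirov and Sz\'{e}kely (2005); see also Ibragimov and M\"{u}ller (2010, Theorem 1). Suppose that Student's two-sided test of level $\alpha\leq0.083$ is applied to $q\geq2$ independent centred normal variables with arbitrary positive variances. Then it rejects with probability at most $\alpha$.

Put $\xi_{i}^{\pm}=(\re\zeta_{i}\pm\operatorname{Im}\zeta_{i})/\sqrt{2}$. These variables are independent and normal, and
\[
\xi_{i}^{+}+\xi_{i}^{-}=\sqrt{2}\re\zeta_{i},\qquad(\xi_{i}^{+})^{2}+(\xi_{i}^{-})^{2}=|\zeta_{i}|^{2}.
\]
Form a sample of size $q=3m$ from the $\xi_{i}^{\pm}$, $i\leq m$, and $m$ further independent centred normals of variance $\gamma_{0}/m$. Replace any zero variance by $m^{-2}$. As $m\rightarrow\infty$, the sum and the sum of squares of the sample converge jointly in distribution to $(S_{\infty},Q_{\infty})$. Student's statistic therefore converges in distribution to $W$. With $\alpha=P(|N|>z)$, its critical value tends to $z$. Since $W$ has no atoms,
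\[
\lim P(|t(\beta_{1})|>z)=P(|W|>z)\leq\alpha.
\]
This completes the proof.\hfill$\square$

\subsection*{PROOF OF THEOREM \ref{T3}}

We measure $S$, $Z_{j}$ and $b-\beta_{1}$ in units of $V^{1/2}$. For $q>0$ and a complex sequence $z$ with $|z|^{2}\leq q$, let $\mathcal{L}_{q,z}$ be the law of
\[
(q-|z|^{2})^{1/2}N+\sqrt{2}\sum_{i}|z_{i}|\cos\phi_{i}.
\]
It has no atoms, because at least one of its independent summands has a density. Its characteristic function at $x$ is
\[
e^{-qx^{2}/2}\prod_{i}\psi(x|z_{i}|),\qquad\psi(y)=e^{y^{2}/2}Ee^{\ii\sqrt{2}y\cos\phi_{1}}.
\]
Since $\psi$ is continuous and $\psi(y)=1+O(y^{4})$ near zero, this expression is continuous in $(q,z)$ for the topology of $\mathbb{R}\times\ell^{4}$. Consequently
\[
p(s,q,z)=\mathcal{L}_{q,z}\{x:|x|\geq|s|\}
\]
is continuous on its domain in $\mathbb{R}^{2}\times\ell^{4}$.

We have $\widehat{p}(\beta_{1})=p(S,Q,(\sqrt{2}Z_{(i)})_{i})$. Along any subsequence from Lemma \ref{LL}, this converges in distribution to $p(S_{\infty},Q_{\infty},\zeta)$. Given the moduli $|\zeta_{i}|$, the law of $S_{\infty}$ is exactly $\mathcal{L}_{Q_{\infty},\zeta}$. The limit is therefore uniform on $[0,1]$, which proves part (a).

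In part (c), $Z_{j}(b)=Z_{j}-\mu\varrho_{j}$, with $\sum_{j}\varrho_{j}=1$ and $\sum_{j}\varrho_{j}^{2}\rightarrow0$. The three arguments of $p$ then converge in distribution to $(N-\mu,1,0)$, and the claim follows by continuity.

For part (b), put $\Delta=\beta_{1}-b$, $S^{\ast}=S^{\ast}(\beta_{1})$ and $U=\sum_{j\leq\tT}2\varrho_{j}\cos\phi_{j}$. Then $S(b)=S+\Delta$ and $S^{\ast}(b)=S^{\ast}+\Delta U$. So $|S^{\ast}(b)|\geq|S(b)|$ implies
\[
|\Delta|(1-|U|)\leq|S|+|S^{\ast}|.
\]
The weights $2\varrho_{j}$, $j\leq\tT$, sum to one. Jensen's inequality thus gives
\[
E^{\ast}(1-|U|)^{-1/4}\leq E(1-|\cos\phi_{1}|)^{-1/4}<\infty.
\]
Also $E^{\ast}S^{\ast2}=Q$. By Markov's inequality, for every $x>0$,
\[
\widehat{p}(b)\leq Cx^{1/4}+\frac{|S|+Q^{1/2}}{x|\Delta|}.
\]
Choose $x$ with $Cx^{1/4}=\alpha/2$. Then $\widehat{p}(b)>\alpha$ implies $|\Delta|\leq2(|S|+Q^{1/2})/(\alpha x)$. This is $O_{p}(1)$, because $ES^{2}=1$ and $EQ\leq1+2\delta^{2}$.\hfill$\square$

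\subsection*{PROOF OF PROPOSITION \ref{P2}}

In part (a), $EZ_{j}\overline{Z}_{l}=V\varrho_{j}\one(j=l)$. The jointly Gaussian variables $Z_{j}-\varrho_{j}S$ are uncorrelated with $S$, hence independent of it. So $\widehat{V}=\sum_{j}|Z_{j}-\varrho_{j}S|^{2}$ is independent of $S$, and its mean is $V(1-\sum_{j}\varrho_{j}^{2})$. The function $v\mapsto P(|N|>zv^{1/2})$ is convex, and Jensen's inequality gives the result.

For part (b), index the pairs $(p,t)$ by $i$ and put $a_{i}=\widetilde{x}_{i}/H^{1/2}$. The variable $H$ has mean $(n-1)(T-1)$ and, by Lemma \ref{L0}, variance $O(nT)$. Outside an event of probability $O((nT)^{-1})$ we thus have $H\geq nT/2$ and $\max_{i}|a_{i}|=O((nT)^{-1/2})$.

Given such a regressor, the probability that $\widehat{t}\leq0$ is $E\psi(\sum_{i}a_{i}e_{i})$, where $\psi(s)=P(N\leq-s)$. Replace the $e_{i}$ by standard normals one at a time. By Taylor's theorem, step $i$ contributes
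\[
\frac{\mu_{3}}{6}a_{i}^{3}E\psi'''(U_{i})+O(a_{i}^{4}),
\]
where $U_{i}$ is the hybrid sum without its $i$th term. The same replacement, applied to $\psi'''$, shows that $E\psi'''(U_{i})=E\psi'''(N)+O(\max_{l}|a_{l}|)$. Now $E\psi(N)=1/2$ and $E\psi'''(N)=1/(4\sqrt{\pi})$. The conditional probability is therefore
\[
\frac{1}{2}+\frac{\mu_{3}}{24\sqrt{\pi}}\sum_{i}a_{i}^{3}+O\left(\frac{1}{nT}\right).
\]
Finally, $(nT)^{1/2}\sum_{i}a_{i}^{3}$ is bounded on $\{H\geq nT/2\}$. It tends to $\mu_{3}$ in probability, because $E(\widetilde{x}_{i}-x_{i})^{2}\leq n^{-1}+T^{-1}$. Bounded convergence completes the proof.\hfill$\square$

\bigskip
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\begin{center}
{\large\textbf{Appendix B: LEMMAS}}
\end{center}

In the first two lemmas, $\varepsilon=(\varepsilon_{i})$ is any countable family of independent variables with mean zero, variance one and fourth moments at most $K$.

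\begin{lemma}\label{L0}
$(\mathbf{a})$ $\|a'\varepsilon\|_{4}\leq C|a|$ and $\mathrm{Var}(\varepsilon'B\varepsilon)\leq C|B|^{2}$.

\noindent$(\mathbf{b})$ Let $\chi_{t}$ be as in C2. For a matrix $\Pi$ and a finite complex array $g_{jt}$,
\[
\Big\|\Big(\sum_{j}\Big|\sum_{t}g_{jt}\Pi\chi_{t}\Big|^{6}\Big)^{1/6}\Big\|_{4}\leq C|\Pi|\Big\{\sum_{t}\Big(\sum_{j}|g_{jt}|^{6}\Big)^{1/3}\Big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Part (a) follows by expanding the powers. In part (b), symmetrization lets us multiply the $\chi_{\ell t}$ by independent random signs, at the cost of a factor $2$. Let $\Pi_{\ell}$ be the $\ell$th column of $\Pi$, and condition on $\chi$. By Khintchine's inequality in Hilbert space and then Minkowski's inequality in $\ell^{3}$, the conditional sixth moment is at most
\[
C\sum_{j}\Big(\sum_{\ell,t}\chi_{\ell t}^{2}|\Pi_{\ell}|^{2}|g_{jt}|^{2}\Big)^{3}\leq CU^{3},\qquad U=\sum_{\ell,t}\chi_{\ell t}^{2}|\Pi_{\ell}|^{2}\Big(\sum_{j}|g_{jt}|^{6}\Big)^{1/3}.
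\]
The conditional fourth moment is thus at most $CU^{2}$, and $\|U\|_{2}\leq K^{1/2}EU$.
\end{proof}

The next lemma is the main step. Its point is that $|B|$, which measures the fluctuation of the denominator, appears squared.

\begin{lemma}\label{LR}
Let $|a|=1$, and let $B$ be a real, symmetric, nonnegative definite matrix of finite rank. With $S=a'\varepsilon$ and $Q=\varepsilon'B\varepsilon$,
\[
\D(S/Q^{1/2})\leq C\mathcal{E},\qquad\mathcal{E}=|a|_{4}^{2}+|\diag B|+|\tr B-1|+|B|^{2}+|Ba|.
\]
\end{lemma}

\begin{proof}
By truncating, renormalizing $a$ and passing to the limit, we may assume that the index set is finite. We may also assume that $\mathcal{E}\leq1$. Then $E(Q-1)^{2}\leq C\mathcal{E}$ by Lemma \ref{L0}.

Call a function \emph{smooth} if it and its first two derivatives are bounded by $C$. Let $q$ be a fixed smooth function of $Q$, with values in $[1/4,2]$, which equals $Q$ when $|Q-1|\leq1/2$. Since $|q-Q|\leq C(Q-1)^{2}$ and $|q-1|\leq C|Q-1|$,
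\begin{equation}
P(q\neq Q)+|Eq-1|+E(q-1)^{2}\leq C\mathcal{E}.\label{r0}
\end{equation}
It therefore suffices to bound $\D(W)$, where $W=Sq^{-1/2}$.

Let $\varepsilon^{\circ}$ be an independent copy of $\varepsilon$. For a function $Y$ of $\varepsilon$, let $Y^{i}$ be its value when $\varepsilon_{i}$ is replaced by $\varepsilon_{i}^{\circ}$, and let $\Delta_{i}Y=Y-Y^{i}$. Put
\[
e_{i}=\varepsilon_{i}-\varepsilon_{i}^{\circ},\qquad D_{i}=\Delta_{i}S=a_{i}e_{i},\qquad R_{i}=\sum_{l\neq i}B_{il}\varepsilon_{l},\qquad\rho_{i}^{2}=(B^{2})_{ii}.
\]
Then $\Delta_{i}Q=2e_{i}R_{i}+B_{ii}(\varepsilon_{i}^{2}-\varepsilon_{i}^{\circ2})$ and $\|R_{i}\|_{4}\leq C\rho_{i}$. Also $\rho_{i}^{2}\leq B_{ii}\leq\rho_{i}$, because $|B|\leq1$.

\emph{Step 1.} Let $\psi$ be smooth. Let $\widetilde{D}_{i}$ stand either for $D_{i}$, for all $i$, or for $|D_{i}|$, for all $i$. We claim that
\begin{equation}
E\Big\{(1+|S|)\Big|\sum_{i}\widetilde{D}_{i}\Delta_{i}\psi(Q)\Big|\Big\}+\sum_{i}E\{D_{i}^{2}|\Delta_{i}\psi(Q)|\}\leq C\mathcal{E}.\label{r1}
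\end{equation}
The second term is at most $C\sum_{i}a_{i}^{2}\rho_{i}\leq C|a|_{4}^{2}|B|$. For the first, write
\[
\Delta_{i}\psi(Q)=2\psi'(Q)e_{i}R_{i}+U_{i},\qquad|U_{i}|\leq C\{e_{i}^{2}R_{i}^{2}+B_{ii}(\varepsilon_{i}^{2}+\varepsilon_{i}^{\circ2})\}.
\]
We have $|S|\leq|S-a_{i}\varepsilon_{i}|+|\varepsilon_{i}|$, and $(S-a_{i}\varepsilon_{i},R_{i})$ is independent of $(\varepsilon_{i},\varepsilon_{i}^{\circ})$. Four moments therefore give
\[
\sum_{i}E\{(1+|S|)|D_{i}U_{i}|\}\leq C\sum_{i}|a_{i}|(\rho_{i}^{2}+B_{ii})\leq C(|B|^{2}+|\diag B|).
\]

By the Cauchy--Schwarz inequality, it remains to show that $\|\sum_{i}\widetilde{D}_{i}e_{i}R_{i}\|_{2}\leq C\mathcal{E}$. The mean of $\widetilde{D}_{i}e_{i}$ is $2a_{i}$ in the first case and zero in the second, and
\[
\Big\|\sum_{i}a_{i}R_{i}\Big\|_{2}\leq|Ba|+|\diag B|.
\]
Let $\xi_{i}$ be $\widetilde{D}_{i}e_{i}$ less its mean, so that $E\xi_{i}^{2}\leq Ca_{i}^{2}$. In $\sum_{i\neq l}B_{il}\xi_{i}\varepsilon_{l}$, terms with different unordered pairs $\{i,l\}$ are orthogonal. Its second moment is thus at most
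\[
C\sum_{i}a_{i}^{2}\rho_{i}^{2}\leq C|a|_{4}^{2}|\diag B|\leq C\mathcal{E}^{2}.
\]
This proves (\ref{r1}).

\emph{Step 2.} We have $\Delta_{i}W=q^{-1/2}D_{i}+(S-D_{i})\Delta_{i}q^{-1/2}$. The sums $\sum_{i}D_{i}^{2}$ and $\sum_{i}|D_{i}|D_{i}$ have means $2$ and $0$, and standard deviations at most $C|a|_{4}^{2}$. So (\ref{r1}) gives
\begin{equation}
E\Big|\frac{1}{2}\sum_{i}D_{i}\Delta_{i}W-q^{-1/2}\Big|+E\Big|\sum_{i}|D_{i}|\Delta_{i}W\Big|\leq C\mathcal{E}.\label{r2}
\end{equation}

\emph{Step 3.} Let $f=f_{z}$ be the bounded solution of Stein's equation
\[
f'(x)-xf(x)=\one(x\leq z)-P(N\leq z),
\]
which also defines $f'(z)$. The functions $f$, $f'$ and $g(x)=xf(x)$ are bounded by one in modulus, and $g$ is continuous and nondecreasing (Chen, Goldstein and Shao, 2011, Lemma 2.3).

Write $\psi$ for $\psi(Q)$. Interchanging $\varepsilon_{i}$ and $\varepsilon_{i}^{\circ}$ changes the sign of every $\Delta_{i}Y$. Using this twice,
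\begin{align}
E\{S\psi f(W)\}&=\frac{1}{2}\sum_{i}E\{D_{i}\Delta_{i}(\psi f(W))\}\notag\\
&=\frac{1}{2}\sum_{i}E\{\psi D_{i}\Delta_{i}f(W)\}+\frac{1}{2}E\Big\{f(W)\sum_{i}D_{i}\Delta_{i}\psi\Big\}.\label{r3}
\end{align}
The last term is $O(\mathcal{E})$ by (\ref{r1}).

For the first we follow Shao and Zhang (2019). Up to a constant, $f'$ is the difference of the nondecreasing functions $g$ and $-\one(\cdot\leq z)$. Let $G$ be their sum, so that $|G|\leq2$. Integrating $f'$ between $W^{i}$ and $W$, we obtain
\[
|\Delta_{i}f(W)-f'(W)\Delta_{i}W|\leq\Delta_{i}W\,\Delta_{i}G(W).
\]
By the same interchange and (\ref{r2}),
\[
\sum_{i}E\{|D_{i}|\Delta_{i}W\,\Delta_{i}G(W)\}=2E\Big\{G(W)\sum_{i}|D_{i}|\Delta_{i}W\Big\}\leq C\mathcal{E}.
\]
So (\ref{r2}) and (\ref{r3}) yield, uniformly in $z$,
\[
E\{S\psi f(W)\}=E\{\psi q^{-1/2}f'(W)\}+O(\mathcal{E}).
\]

\emph{Step 4.} Take $\psi=q^{1/2}(q-1)^{p}$, with $p=0$ or $p=1$. Since $Sq^{1/2}=qW$, Stein's equation turns the last display into
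\begin{equation}
E[(q-1)^{p}\{\one(W\leq z)-P(N\leq z)\}]=E\{(q-1)^{p+1}g(W)\}+O(\mathcal{E}).\label{r4}
\end{equation}
For $p=1$, (\ref{r0}) and (\ref{r4}) show that
\[
\sup_{x}|E\{(q-1)\one(W\leq x)\}|\leq C\mathcal{E}.
\]
Now $g(W)=g(\infty)-\int\one(W\leq x)\,dg(x)$, and the measure $dg$ has mass at most $2$. Hence $|E\{(q-1)g(W)\}|\leq C\mathcal{E}$. Inserting this in (\ref{r4}) with $p=0$ completes the proof.
\end{proof}

In the next two lemmas, C1 holds and the weights are fixed, with $\sum_{t}w_{t}=0$ and $V=1$.

\begin{lemma}\label{LC}
For all frequencies $j,l$ and fixed real vectors $\varsigma_{t}$,
\begin{gather}
|EZ_{j}\overline{Z}_{l}|\leq\nu_{j}\nu_{l}\{\one(j=l)+T^{-1}\},\label{cov1}\\
E\Big(Z_{j}\sum_{t}\varsigma_{t}'u_{t}\Big)=\sum_{m}e^{-\ii m\lambda_{j}}\J_{w}(j)^{\dagger}\Gamma_{m}\J_{\varsigma}^{(m)}(j),\label{cov2}\\
EQ-1=\sum_{|m|<T}\sum_{t}\iota_{tm}w_{t\oplus m}'\Gamma_{m}w_{t}.\label{cov3}
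\end{gather}
Here $\oplus$ is addition modulo $T$, and $\iota_{tm}=\one(t\notin I_{m})-|m|/T$, so that $\sum_{t}|\iota_{tm}|\leq2|m|$.
\end{lemma}

\begin{proof}
Collecting terms by lag gives (\ref{cov2}), and also
\[
EZ_{j}\overline{Z}_{l}=\sum_{m}e^{-\ii m\lambda_{j}}\J_{w}(j)^{\dagger}\Gamma_{m}\J_{w}(l)\,\frac{1}{T}\sum_{t\in I_{m}}e^{\ii t(\lambda_{l}-\lambda_{j})}.
\]
The last average equals $(1-|m|/T)_{+}$ if $j=l$. Otherwise its modulus is at most $|m|/T$, because the full sum vanishes. Since $1+|m|\leq(1+|h|)(1+|h+m|)$, we have $\sum_{m}(1+|m|)|\J_{w}(j)^{\dagger}\Gamma_{m}\J_{w}(l)|\leq\nu_{j}\nu_{l}$. This gives (\ref{cov1}).

Summing over $j=l$ and using $\J_{w}(0)=0$,
\[
EQ=\sum_{|m|<T}(1-|m|/T)\sum_{t}w_{t\oplus m}'\Gamma_{m}w_{t}.
\]
Subtracting $V=\sum_{m}\sum_{t\in I_{m}}w_{t+m}'\Gamma_{m}w_{t}$ gives (\ref{cov3}).
\end{proof}

By (\ref{cov1}) and the Cauchy--Schwarz inequality, for any set $\mathcal{A}$ of frequencies and any complex numbers $g_{j}$,
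\begin{equation}
\sum_{j,l\in\mathcal{A}}|EZ_{j}\overline{Z}_{l}|^{2}\leq4\sum_{j\in\mathcal{A}}\nu_{j}^{4},\qquad E\Big|\sum_{j}g_{j}Z_{j}\Big|^{2}\leq2\sum_{j}|g_{j}|^{2}\nu_{j}^{2}.\label{gram}
\end{equation}

\begin{lemma}\label{LM}
Let $L$ be a real vector of linear forms in $\{\varepsilon_{\ell t}\}$ with $E|L|^{2}\leq C$. Let $\theta_{j}=\overline{\theta}_{T-j}$ be fixed complex vectors, and put
\begin{gather*}
\widehat{Q}=\sum_{j}|Z_{j}-\theta_{j}'L|^{2},\qquad r_{j}=|EZ_{j}S|+|EZ_{j}L|+|\theta_{j}|,\\
\mathcal{R}=|EQ-1|+\sum_{j}\nu_{j}^{4}+\sum_{j}r_{j}^{2}+\Big(\sum_{j}\nu_{j}^{2}r_{j}^{2}\Big)^{1/2}.
\end{gather*}
Then $\D(S/\widehat{Q}^{1/2})\leq C(\tau+\mathcal{R})$. If $\mathcal{R}\leq1$, then also $E(\widehat{Q}-1)^{2}\leq C\mathcal{R}$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal{R}\leq1$. Write $S=a'\varepsilon$ and $Z_{j}=b_{j}^{\dagger}\varepsilon$. The matrix of the quadratic form $Q$ is $B=\sum_{j}b_{j}b_{j}^{\dagger}$, which is real because $b_{T-j}=\overline{b}_{j}$. Let $\widehat{B}$ and $B_{1}$ be the corresponding matrices of $\widehat{Q}$ and $\sum_{j}|\theta_{j}'L|^{2}$. We bound the five terms of Lemma \ref{LR} for the pair $(a,\widehat{B})$.

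The entries of $a$ and $b_{j}$ that belong to $\varepsilon_{\ell s}$ are
\[
\sum_{h:1\leq s+h\leq T}(A_{h}'w_{s+h})_{\ell}\quad\text{and}\quad T^{-1/2}\sum_{h:1\leq s+h\leq T}e^{\ii(s+h)\lambda_{j}}(A_{h}'\J_{w}(j))_{\ell}.
\]
By Minkowski's inequality and Parseval's identity, the square root of the corresponding diagonal entry of $B$ is at most
\[
\sum_{h}\one(1\leq s+h\leq T)\Big\{\frac{1}{T}\sum_{t}(A_{h}'w_{t})_{\ell}^{2}\Big\}^{1/2}.
\]
Bound the quadratic mean over $t$ by the quartic mean, and take $\ell^{4}$ norms in $(\ell,s)$. Treating $a$ in the same way, we get
\begin{equation}
|a|_{4}^{2}\leq\tau,\qquad|\diag B|\leq\tau.\label{lyap}
\end{equation}

Next, $|B|^{2}=\sum_{j,l}|EZ_{j}\overline{Z}_{l}|^{2}\leq4\mathcal{R}$ by (\ref{gram}), and $|B_{1}|\leq\tr B_{1}\leq C\sum_{j}r_{j}^{2}$. We have $\widehat{B}\leq2B+2B_{1}$ in the nonnegative definite order. Both the diagonal entries and the Frobenius norm are monotone in that order on nonnegative definite matrices. Hence
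\[
|\diag\widehat{B}|\leq C(\tau+\mathcal{R}),\qquad|\widehat{B}|^{2}\leq C\mathcal{R}.
\]
Expanding the squares gives $|\tr\widehat{B}-EQ|\leq C\sum_{j}r_{j}^{2}$, so that $|\tr\widehat{B}-1|\leq C\mathcal{R}$.

Finally, let $g_{j}=E\{(Z_{j}-\theta_{j}'L)S\}$. Then $|g_{j}|\leq Cr_{j}$, and (\ref{gram}) gives
\[
|\widehat{B}a|=\Big\|\sum_{j}\overline{g}_{j}(Z_{j}-\theta_{j}'L)\Big\|_{2}\leq C\Big(\sum_{j}\nu_{j}^{2}r_{j}^{2}\Big)^{1/2}+C\sum_{j}r_{j}^{2}.
\]
The two claims now follow from Lemmas \ref{LR} and \ref{L0}(a).
\end{proof}

\begin{lemma}\label{LX}
Assume C1--C3. For all $h,t,m$,
\begin{gather}
\|A_{h}'\tX_{t}\|_{4}\leq C\sigma d_{h},\qquad\big(E|A_{h}'\tX_{t}|_{4}^{4}\big)^{1/4}\leq Cn_{\ast}^{-1/4}\sigma d_{h},\label{x1}\\
\begin{aligned}
\Big\|\Big(\sum_{j}|A_{h}'\J_{\tX}^{(m)}(j)|^{6}\Big)^{1/6}\Big\|_{4}&\leq C\sigma d_{h}T^{1/6},\\
\Big\|\Big(\sum_{j}|\J_{\tX}(j)|^{6}\Big)^{1/6}\Big\|_{4}&\leq Cn^{1/2}T^{1/6}.
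\end{aligned}\label{x2}
\end{gather}
Moreover $|\Sigma|+|\Phi|\leq C$, and $U=(\Sigma_{T}-\Sigma,\Phi_{T}-\Phi)$ satisfies $|EU|+E|U|^{2}\leq C/T$.
\end{lemma}

\begin{proof}
Replace $X_{t}$ by $MX_{t}$, and let $\Pi_{ihl}=A_{h}'MF_{il}$. The $i$th column of $A_{h}'X_{t}$ is $\sum_{l}\Pi_{ihl}\chi_{t-l}$. We apply Lemma \ref{L0} for each $l$ and then sum over $l$. For $Y=\sum_{s}g_{s}X_{s}$ with scalar $g_{s}$, this gives
\begin{equation}
\|A_{h}'Y\|_{4}\leq C\sigma d_{h}|g|,\qquad\|Y\|_{4}\leq Cn^{1/2}|g|.\label{x3}
\end{equation}
By C3, the fourth powers of the row norms of $\Pi_{ihl}$ sum to at most $(\sigma d_{h}d_{l})^{4}/n_{\ast}$. Arguing row by row, we also get $(E|A_{h}'Y|_{4}^{4})^{1/4}\leq Cn_{\ast}^{-1/4}\sigma d_{h}|g|$. Since $\tX_{t}$ has this form with $|g|\leq1$, (\ref{x1}) follows. Similarly, $\J_{\tX}^{(m)}(j)=\sum_{s}g_{js}X_{s}$ with $|g_{js}|\leq2T^{-1/2}$, so Lemma \ref{L0}(b) gives (\ref{x2}).

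Let $G=\sum_{m}\sum_{t\in I_{m}}X_{t+m}'\Gamma_{m}X_{t}$, and let $\overline{X}$ be the time average of $X_{t}$. Then
\[
G-\sigma^{2}T\Phi_{T}=\sum_{m}\Big\{\overline{X}'\Gamma_{m}\sum_{t\in I_{m}}X_{t}+\sum_{t\in I_{m}}X_{t+m}'\Gamma_{m}\overline{X}-(T-|m|)_{+}\overline{X}'\Gamma_{m}\overline{X}\Big\}.
\]
By (\ref{x3}), the $L^{2}$ norm of this difference is at most $C\sigma^{2}\sum_{m,h}d_{h+m}d_{h}\leq C\sigma^{2}$. Also $|EX_{m}'\Gamma_{m}X_{0}|\leq C\sigma^{2}\sum_{h}d_{h+m}d_{h}$. Hence $|\Phi|\leq C$ and $|EG-\sigma^{2}T\Phi|\leq C\sigma^{2}$.

The $(i_{1},i_{2})$ entry of $G$ is the sum over $(m,h,l_{1},l_{2})$ of the quadratic forms
\[
\sum_{t\in I_{m}}\chi_{t+m-l_{1}}'\Pi_{i_{1},h+m,l_{1}}'\Pi_{i_{2},h,l_{2}}\chi_{t-l_{2}}.
\]
The matrix of such a form has Frobenius norm at most $T^{1/2}\sigma^{2}d_{h+m}d_{h}d_{l_{1}}d_{l_{2}}$. By Lemma \ref{L0}(a), $\|G-EG\|_{2}\leq C\sigma^{2}T^{1/2}$. This proves the claims about $\Phi$ and $\Phi_{T}$. For $\Sigma$ and $\Sigma_{T}$, repeat the argument with $A_{0}=I$, all other $A_{h}$ zero, and $n$ in place of $\sigma^{2}$.
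\end{proof}

\begin{lemma}\label{LL}
Assume C1 and C4, with $\sum_{t}w_{t}=0$ and $V=1$. Let $Z_{(1)},\dots,Z_{(\tT)}$ be $Z_{1},\dots,Z_{\tT}$ ordered by decreasing $\nu_{j}$, and let $Z_{(i)}=0$ for $i>\tT$. Then $E|Z_{(i)}|^{2}\leq C/i$, and every subsequence has a further subsequence along which $2E|Z_{(i)}|^{2}\rightarrow\gamma_{i}$ for each $i\geq1$. Along it, $\gamma_{0}=1-\sum_{i\geq1}\gamma_{i}\geq0$ and
\[
(S,Q,(\sqrt{2}Z_{(i)})_{i})\overset{d}{\rightarrow}(S_{\infty},Q_{\infty},\zeta)\quad\text{in }\mathbb{R}^{2}\times\ell^{4}.
\]
Here the $\zeta_{i}$ are circular complex normal variables with $E|\zeta_{i}|^{2}=\gamma_{i}$, independent of one another and of $N$, and
\[
S_{\infty}=\gamma_{0}^{1/2}N+\sqrt{2}\sum_{i\geq1}\re\zeta_{i},\qquad Q_{\infty}=\gamma_{0}+\sum_{i\geq1}|\zeta_{i}|^{2}>0\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
We have $1=V^{1/2}\leq\kappa\leq T^{1/2}\delta$, so $T\rightarrow\infty$. Since $\sum_{j}\nu_{j}^{2}\leq K^{2}$, we have $\nu_{(i)}^{2}\leq K^{2}/i$, and (\ref{cov1}) gives the first claim. A diagonal argument provides the subsequence. By (\ref{cov3}), $2\sum_{i}E|Z_{(i)}|^{2}=EQ\rightarrow1$, so $\gamma_{0}\geq0$.

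Let $j,l\leq\tT$, and note that $Z_{l}=\overline{Z}_{T-l}$ with $T-l\neq j$. By (\ref{cov1}), uniformly in $j$ and $l$,
\[
EZ_{j}Z_{l}=O(T^{-1}),\qquad EZ_{j}\overline{Z}_{l}=O(T^{-1})\ \text{ if }j\neq l,
\]
and, summing over all frequencies, $EZ_{j}S=E|Z_{j}|^{2}+O(T^{-1/2})$. The coefficient of any one innovation is at most $\delta$ in $S$, and at most $KT^{-1/2}$ in $Z_{j}$. By Lyapunov's theorem and the Cram\'{e}r--Wold device, for each $m$,
\[
(S,\sqrt{2}Z_{(1)},\dots,\sqrt{2}Z_{(m)})\overset{d}{\rightarrow}(S_{\infty},\zeta_{1},\dots,\zeta_{m}).
\]

For the other frequencies, Lemma \ref{L0}(a) and (\ref{gram}) give
\[
\mathrm{Var}\Big(\sum_{i>m}|Z_{(i)}|^{2}\Big)+E\sum_{i>m}|Z_{(i)}|^{4}\leq C\sum_{i>m}\nu_{(i)}^{4}\leq\frac{C}{m},
\]
while $2\sum_{i>m}E|Z_{(i)}|^{2}\rightarrow1-\sum_{i=1}^{m}\gamma_{i}$. Replace $2\sum_{i>m}|Z_{(i)}|^{2}$ in $Q$ by this limit, and set the coordinates of the sequence beyond $m$ to zero. The expected error in $\mathbb{R}^{2}\times\ell^{4}$ has upper limit at most $Cm^{-1/4}$. The limit of the modified triple tends almost surely to $(S_{\infty},Q_{\infty},\zeta)$ as $m\rightarrow\infty$. Testing against bounded Lipschitz functions, and letting first $T$ and then $m$ diverge, proves the lemma.
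\end{proof}

\end{document}
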